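# Truncation Matters: Keeping Effective Resistance a Metric via Tapering and Push

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether *effective resistance* (ER) remains a metric under the two cutoffs used by local estimation algorithms: a maximum walk length $L$ and a push threshold. For every $L\ge1$, cutting the random walk series at length $L$ breaks the triangle inequality on some graph. However, the average of the first $L+1$ truncations is a metric on every connected weighted graph. On weighted graphs with nonnegative walk spectrum, which include all lazy walks, we characterize the fixed summable reweightings of the series that always give a metric. Among those of length $L$, this average has the least distortion.

Reweighting has a cost. To be a metric on all simple graphs and have small error $\epsilon$ on those with spectral gap at least $1/\kappa$, a reweighting needs length $\Omega(\kappa/\epsilon)$, against $O(\kappa\log(\kappa/\epsilon))$ for plain truncation. Moreover, no finite reweighting that uses walks of more than two steps obeys Rayleigh monotonicity.

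Cutting by mass avoids both obstacles. On simple graphs, an idealized push yields two pseudometrics within $\epsilon$ of ER, one of which is Rayleigh monotone. Each is computed exactly with $\tilde O(\kappa/\epsilon)$ queries within distance $O(\kappa\log(\kappa/\epsilon))$ of the queried pair, provided the graph has at least that many edges.

## 1 Introduction

Effective resistance is a standard measure of node proximity in clustering, robustness analysis and graph learning. For a connected undirected graph with Laplacian $\mathbf L$, it is defined by
$$R(s,t)=(\mathbf e_s-\mathbf e_t)^\top\mathbf L^+(\mathbf e_s-\mathbf e_t).$$
Two classical properties support these uses. ER is a metric [1], and it is *Rayleigh monotone*: inserting an edge never increases it.

Local algorithms [2, 3, 4] start from the expansion $R=\sum_{\ell\ge0}\Delta_\ell$, valid on non-bipartite graphs, where
$$\Delta_\ell(s,t)=\frac{p^{(\ell)}(s,s)}{d(s)}-\frac{p^{(\ell)}(s,t)}{d(t)}-\frac{p^{(\ell)}(t,s)}{d(s)}+\frac{p^{(\ell)}(t,t)}{d(t)}.$$
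Here $p^{(\ell)}$ denotes $\ell$-step transition probabilities and $d$ denotes degrees. These algorithms estimate the *truncated ER* $R_L=\sum_{\ell\le L}\Delta_\ell$. The BiSPER algorithm of Cui, Wang and Wei [4] also has a second cutoff: it propagates probability mass deterministically until the degree-normalized residues fall below a threshold.

**Our Motivations.** Cui, Wang and Wei report that the length prescribed for error $10^{-3}$ ranges from 1,767 to 146,133 on six real networks. Their large-scale experiment fixes $L=100$, and they regard $R_L$ as a query in its own right. At such lengths $R_L$ can be far from $R$, so it need not inherit either property of ER.

Indeed, it does not. Give each of $s$ and $t$ sixteen pendant leaves, join both to a node $x$, and join $x$ to one node of a very large clique. The formula in Appendix B gives
$$R_{100}(s,t)\approx1.909,\qquad R_{100}(s,x)=R_{100}(x,t)\approx0.926.$$
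We therefore ask: **how can ER be truncated so that it remains a metric, and at what cost?**

### 1.1 Our Contributions

First, we show that the *Cesàro resistance*
$$\bar R_L=\frac{R_0+R_1+\dots+R_L}{L+1}=\sum_{\ell=0}^{L}\Big(1-\frac{\ell}{L+1}\Big)\Delta_\ell$$
is a metric on every connected weighted graph, although each of $R_1,\dots,R_L$ can fail to be one. BiSPER can estimate it within its existing time bound.

Second, on weighted graphs with nonnegative walk spectrum, we determine all summable weights $w$ for which $\sum_\ell w_\ell\Delta_\ell$ is always a metric. Among those of length $L$, the Cesàro weights are the unique minimizer of distortion, up to scale.

Third, we prove two limits on fixed weights, both already on simple unweighted graphs. A metric with small relative error $\epsilon$ at spectral gap $1/\kappa$ requires length $\Theta(\kappa/\epsilon)$. Rayleigh monotonicity is impossible at any finite length above two.

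Finally, we show that truncation by mass escapes these limits. For an idealized push, the deterministic part of the bidirectional estimator satisfies the triangle inequality exactly. A variational companion, computed from the same explored region, is also Rayleigh monotone.

## 2 Preliminaries

**Notations.** A *network* is a finite connected undirected weighted graph on at least two nodes, with loops allowed and weight matrix $\mathbf A$. A *graph* is a simple unweighted network, and $m$ is its number of edges. We write $\mathbf d=\mathbf A\mathbf 1$, $\mathbf D=\operatorname{diag}(\mathbf d)$, $\mathbf L=\mathbf D-\mathbf A$ and $\mathbf P=\mathbf A\mathbf D^{-1}$. The volume of a node set is the sum of its degrees.

The eigenvalues of $\mathbf P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Put $\lambda=\max\{\lambda_2,|\lambda_n|\}$ and $\kappa=1/(1-\lambda)$. A network is *positive* if $\lambda_n\ge0$. The lazy walk on any network is the walk on the positive network $\mathbf A+\mathbf D$.

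**Problem Definition.** We consider reweightings that do not depend on the input network.

**Definition 2.1 (Taper).** A *taper* is an absolutely summable real sequence $w=(w_\ell)_{\ell\ge0}$ with $w_0>0$. It has *horizon* $L$ if $w_\ell=0$ for all $\ell>L$. We write $R_w=\sum_\ell w_\ell\Delta_\ell$. If $R_w$ is a metric on a class of networks, its *distortion* on that class is $\sup(R_w/R)/\inf(R_w/R)$, taken over all networks in the class and all pairs of distinct nodes.

### 2.1 Spectral Interpretation

For each $\mathbf b\perp\mathbf 1$, there is a nonnegative measure $\mu_{\mathbf b}$ on $\{\lambda_2,\dots,\lambda_n\}$ with $\mathbf b^\top\mathbf D^{-1}\mathbf P^\ell\mathbf b=\int\theta^\ell\,d\mu_{\mathbf b}$. For $\mathbf b=\mathbf e_s-\mathbf e_t$, we also have $R(s,t)=\int(1-\theta)^{-1}d\mu_{\mathbf b}$. Hence $R_w/R$ is a weighted average, over these eigenvalues, of
$$\psi_w(\theta)=(1-\theta)\sum_\ell w_\ell\theta^\ell .$$
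For $R_L$ and $\bar R_L$, this function equals, respectively,
$$1-\theta^{L+1}\qquad\text{and}\qquad\bar\psi_L(\theta)=1-\frac1{L+1}\sum_{j=1}^{L+1}\theta^j.\tag{1}$$
In particular, $|\bar R_L-R|\le\kappa R/(L+1)$.

### 2.2 Key Techniques

**First-Passage Decomposition.** Define the power series
$$g_{st}(z)=\sum_\ell\frac{p^{(\ell)}(s,t)}{d(t)}z^\ell=(\mathbf D-z\mathbf A)^{-1}_{st}.$$
Fix a node $x\ne s,t$. Let $g^x_{st}$ be the same series restricted to walks that avoid $x$. Let $\tau_s$ be the hitting time of $x$ from $s$, and let $h_s=\mathbf E[z^{\tau_s}]$. The strong Markov property and the symmetry $g_{xt}=g_{tx}$ give the standard identities
$$g_{sx}=h_sg_{xx},\qquad g_{st}=g^x_{st}+h_sh_tg_{xx}.\tag{2}$$
For a series $F=\sum_\ell F_\ell z^\ell$ with bounded coefficients, we write $\langle w,F\rangle=\sum_\ell w_\ell F_\ell$.

**Excess Push.** Fix a graph and a threshold $\rho\in[1/m,1]$. Place unit mass at $s$, and let each node $v$ send $\mathbf u(v)\ge0$ along each of its edges. The residue is then $\mathbf e_s-\mathbf L\mathbf u$. Call $\mathbf u$ *feasible* if this residue is at most $\rho\mathbf d$ entrywise.

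There is a least feasible vector $\mathbf u_s$ (Lemma E.1), known as the odometer of the divisible sandpile [5]. We write $\mathbf r_s=\mathbf e_s-\mathbf L\mathbf u_s$. This process idealizes the push phase of BiSPER: it has no layers or length limit, and a node sends only its excess over the threshold.

## 3 Related Works

### 3.1 Local Estimation Methods

BiSPER estimates $R_L$ to absolute error $\epsilon$ in time
$$\tilde O\big(\min\{L^{7/3}\epsilon^{-2/3},\ L^3(\epsilon d)^{-2},\ mL\}\big),\qquad d=\min\{d(s),d(t)\}.$$
For $R$ itself, Cui, Wei and Yang [6] determine the query complexity up to logarithmic factors. It is $\tilde\Theta(\kappa\epsilon^{-2/3})$ in the worst case over graph sizes and degrees. Lanczos methods reduce the walk length to $O(\sqrt\kappa\log(\kappa/\epsilon))$ [7]. These results concern accuracy for one pair, and do not address inequalities between pairs.

### 3.2 Resolvent-Based Distances

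Chebotarev and Shamis [8] obtain metrics from the resolvent of the Laplacian. Avrachenkov, Chebotarev and Rubanov [9] examine common graph kernels individually, including the PageRank kernel $(\mathbf D-\beta\mathbf A)^{-1}$. This kernel gives a metric and corresponds to the taper $w_\ell=\beta^\ell$, $0<\beta<1$, whose horizon is infinite. These are the closest predecessors of Theorem 4.2, which contains the geometric taper as a special case.

The truncated commute time of Sarkar and Moore [10] has a finite horizon $L$, but it is at most $2L$. It can approximate the commute time $2mR$ only when $L=\Omega(mR)$.

### 3.3 Sources of Our Techniques

Lemma 4.1 is a finite-time counterpart of the landmark formula used by Liao et al. [11]. The subadditivity condition that we derive has the form of a classical inequality for renewal sequences [12]. The resulting $1/L$ barrier is analogous to Korovkin's saturation phenomenon for positive operators [13].

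Algorithm 1 is Chandrasekaran's active-set method [14], applied to local push in [6]. Locality through an $\ell_1$ penalty comes from regularized PageRank [15]. The triangle inequality for our variational distance uses a level-splitting argument known for nonlinear resistance forms [16].

## 4 Our Approach

### 4.1 High Level Idea

The triangle inequality through $x$ asserts that
$$\Gamma_w=\tfrac12\big(R_w(s,x)+R_w(x,t)-R_w(s,t)\big)=\langle w,\ g_{xx}-g_{sx}-g_{xt}+g_{st}\rangle$$
is nonnegative. By (2), the series on the right equals $g^x_{st}+g_{xx}(1-h_s)(1-h_t)$. Expanding the product proves the following identity.

**Lemma 4.1 (Triangle Identity).** *Let $s,t\ne x$, with $s=t$ allowed, and let $\sigma,\tau$ be independent copies of $\tau_s,\tau_t$. For every taper,*
$$\Gamma_w=\langle w,g^x_{st}\rangle+\sum_{j\ge0}\frac{p^{(j)}(x,x)}{d(x)}\,\mathbf E\big[w_j-w_{j+\sigma}-w_{j+\tau}+w_{j+\sigma+\tau}\big].\tag{3}$$

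The triangle inequality thus depends on second differences of the weights. A sharp cutoff has a negative second difference, whereas a linear descent to zero has none. Our lower bounds use networks that isolate individual terms of (3).

### 4.2 Push Phase and Two Distances

Algorithm 1 computes $\mathbf u_s$ exactly.

> **Algorithm 1: Excess-Push$(s,\rho)$**
> 1. Set $U\gets\emptyset$ and $\mathbf u\gets\mathbf 0$.
> 2. While some $v\notin U$ has $(\mathbf e_s-\mathbf L\mathbf u)(v)>\rho d(v)$:
>    - Add $v$ to $U$.
>    - Solve for the vector $\mathbf u$ supported on $U$ whose residue equals $\rho\mathbf d$ on $U$.
> 3. Return $\mathbf u$.

We define the *reserve distance* and the *leaky resistance* by
$$R^\rho(s,t)=\mathbf u_s(s)-\mathbf u_s(t)-\mathbf u_t(s)+\mathbf u_t(t),$$
$$E^\rho(s,t)=\max_{\mathbf y\in\mathbb R^n}\Big\{2\big(\mathbf y(s)-\mathbf y(t)\big)-\mathbf y^\top\mathbf L\mathbf y-2\rho\,\mathbf d^\top|\mathbf y|\Big\}.\tag{4}$$
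The first has the form of the reserve terms in BiSPER's estimator. The second adds an $\ell_1$ penalty to the variational formula for $R$.

### 4.3 Theoretical Analysis

We state the results here and prove them in Appendices A–E.

**Theorem 4.2 (Metric Tapers).** *Let $w$ be a taper.*

*(a) If $w$ is convex, then $R_w$ is a metric on every network. In particular, so is $\bar R_L$.*

*(b) $R_w$ is a metric on every positive network if and only if $w\ge0$ and*
$$\sum_{j\ge0}\theta^j\,(w_j-w_{j+a}-w_{j+b}+w_{j+a+b})\ge0\quad\text{for all integers }a,b\ge1\text{ and all }\theta\in[0,1).\tag{5}$$

The Cesàro metric also controls how badly plain truncation can fail.

**Theorem 4.3 (Plain Truncation).**

*(a) For every $L\ge1$, $R_L$ violates the triangle inequality on some non-bipartite graph.*

*(b) For all large $L$, there are both a graph and a positive network on which $R_L(s,t)>1.039\,(R_L(s,x)+R_L(x,t))$ for some $s,x,t$.*

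*(c) On every positive network, $\bar R_{2L}\le R_L\le1.15\,\bar R_{2L}$ and $R_L(s,t)\le\frac{46}{43}(R_L(s,x)+R_L(x,t))$.*

Next, we show that the slow convergence of $\bar R_L$ cannot be avoided by other weights.

**Theorem 4.4 (Optimality of Averaging).** *Let $w$ be a taper of horizon $L$.*

*(a) Suppose $R_w$ is a metric on every positive network. Then $R_w\le w_0\bar R_L$ on each of them. For $\lambda_0\in(0,1)$, the distortion of $R_w$ on positive networks with $\lambda\le\lambda_0$ is at least $1/\bar\psi_L(\lambda_0)$. Equality holds exactly for multiples of the Cesàro taper.*

*(b) Let $\kappa_0\ge4$ and $0<\epsilon\le1/64$. Suppose $R_w$ satisfies the triangle inequality on every graph, and $|R_w-R|\le\epsilon\max\{1,R\}$ on every graph with $\kappa\le\kappa_0$. Then $L\ge\kappa_0/(96\epsilon)$.*

Part (b) covers both absolute and relative error. By Section 2.1, it is tight up to a constant for relative error.

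**Theorem 4.5 (Failure of Rayleigh Monotonicity).** *Suppose a taper $w$ has finite horizon and inserting an edge into a graph never increases $R_w$. Then $w_\ell=0$ for all $\ell\ge3$.*

Truncation by mass is subject to neither obstruction.

**Theorem 4.6 (Truncation by Mass).** *Fix a graph and $\rho\in[1/m,1]$.*

*(a) $R^\rho$ and $E^\rho$ are pseudometrics. Both are positive on distinct $s,t$ whenever $\min\{d(s),d(t)\}<1/\rho$. Moreover, $E^\rho$ is Rayleigh monotone.*

*(b) Each can be computed exactly for one pair by a deterministic algorithm making $O(1/\rho)$ degree and neighbor queries.*

*(c) If $\lambda<1$, these queries stay within distance $2+2\kappa\ln(2\kappa/\rho)$ of $\{s,t\}$. With $\eta=\rho\kappa(4+\ln(1/\rho))$,*
$$R-\eta\le R^\rho\le R,\qquad R-5\eta\le E^\rho\le R.$$

For $\epsilon\le1$, a threshold $\rho=\Theta(\epsilon/(\kappa\log(2\kappa/\epsilon)))$ therefore gives absolute error $\epsilon$. If $m<1/\rho$, the same query budget suffices to read the whole graph.

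### 4.4 Discussions on Estimation and Comparison with Other Methods

**Estimating the Cesàro resistance.** The estimator of [4], with $j$ in place of $L$, is unbiased for $R_j$. It can use the same reserves, residues and walks for all $j\le L$. Each sample has absolute value at most $(L+1)(L+2)r_{\max}$, where $r_{\max}$ is the push threshold, and at most $2(L+1)/d$ if no push occurs. Averaging over $j$ preserves both bounds, and hence the corresponding Hoeffding sample sizes.

This averaging replaces each prefix sum of the layered residues $\mathbf r^{(k)}$ by
$$\frac1{L+1}\sum_{k\le L-\ell}(L+1-\ell-k)\,\mathbf r^{(k)}(v).$$
Two binary indexed trees, storing $\mathbf r^{(k)}(v)$ and $k\,\mathbf r^{(k)}(v)$, evaluate this sum. Thus BiSPER, run with a fixed sample size, estimates $\bar R_L$ within the time bound in Section 3.1.

**Adding slack.** Adding $3\epsilon$ to every off-diagonal entry of a symmetric $\epsilon$-approximation of $R$ also gives a metric. That repair relies on the approximation being accurate, which is unavailable when $L$ is far below the mixing time. Theorems 4.2(a) and 4.6(a) need no mixing assumption. For a single numerical estimate, the randomized algorithm of [6] uses fewer queries than Theorem 4.6.

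## 5 Conclusion

Plain truncation loses the metric property of ER, and averaging restores it. Among fixed weights on positive networks, averaging is the optimal repair. A threshold on mass can keep the triangle inequality and Rayleigh monotonicity together, at a radius logarithmic in $1/\epsilon$.

We have not found an explicit form of the characterization in Theorem 4.2(b) for networks with negative eigenvalues. We also leave open the exact worst-case violation factor of $R_L$ on positive networks, which lies between $1.039$ and $1.07$ for large $L$.

## A Proof of Theorem 4.2

**Sufficiency.** A convex summable sequence is nonincreasing and nonnegative. It also satisfies $w_j-w_{j+a}\ge w_{j+b}-w_{j+a+b}$. Both terms of (3) are therefore nonnegative in case (a).

On a positive network, $p^{(j)}(x,x)$ is the $j$-th moment of a probability measure on $[0,1]$. Condition (5) extends to $\theta=1$ by summability. Hence both terms of (3) are nonnegative in case (b) as well.

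This proves the triangle inequality. Taking $s=t$ in (3) gives $R_w(s,x)\ge w_0/d(s)>0$. Symmetry and $R_w(s,s)=0$ are immediate.

**Necessity.** We use the following construction.

**Lemma A.1 (Drift Networks).** *Take a rooted tree of maximum degree three, with a number $\theta_v\in[0,1)$ at each non-root node. There are positive networks on its nodes, indexed by $\xi\to0$, whose walks converge to the following chain. The root is absorbing, and every other node $v$ holds with probability $\theta_v$ and otherwise moves to its parent. Moreover, $d(v)/d(\mathrm{parent}(v))\to0$.*

*Proof.* Give the root a loop of weight one. For $v$ at depth $i\ge1$, give its parent edge weight $\xi^i$ and its loop weight $\xi^i(\theta_v/(1-\theta_v)+\xi^{1/4})$. The stated limits follow directly.

Each row of $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ has at most three nonzero off-diagonal entries, each at most $\xi^{1/2}$. For small $\xi$, its diagonal entry is at least $\xi^{1/4}/2$. The matrix is then diagonally dominant, so the network is positive. ∎

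Let $x$ be the only child of the root, with $\theta_x=\theta$. Hang two paths of lengths $a$ and $b$ from $x$, ending at $s$ and $t$, with holding probabilities zero. Then $g^x_{st}=0$, $p^{(j)}(x,x)\to\theta^j$, and $(\sigma,\tau)\to(a,b)$ in probability.

The coefficients of $d(x)g_{xx}(1-h_s)(1-h_t)$ have absolute value at most four. By dominated convergence, $d(x)\Gamma_w$ tends to the left side of (5), which must therefore be nonnegative.

Next take a path rooted at $x$, with holding probabilities zero. Let $t$ be the child of $x$, and let $s$ lie $a\ge1$ steps below $t$. Then $d(t)\langle w,g^x_{st}\rangle\to w_a$. The second term of (3), multiplied by $d(t)$, is $O(d(t)/d(x))\to0$. Hence $w_a\ge0$. ∎

## B Proof of Theorem 4.3

Write $\Gamma_L$ for $\Gamma_w$ when $R_w=R_L$.

**(a)** Put $x$ in a clique. Attach to $x$ a leaf $t$ and a path of length $L$ ending at $s$. Then $g^x_{st}=0$ and $\tau=1$. As the clique grows, $p^{(j)}(x,x)\to0$ for each $j\ge1$. By (3),
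$$d(x)\Gamma_L\to\mathbf E[w_{\sigma+1}-w_\sigma]=-\Pr(\sigma=L)<0.$$

**(b)** Give each of $s$ and $t$ exactly $K-1$ leaves. Join $x$ to $s$, to $t$, and to one node of a clique. As the clique grows, we have, coefficientwise in the limit,
$$g^x_{ss}=\frac1{K-(K-1)z^2},\qquad h_s=h_t=z\,g^x_{ss},\qquad g_{xx}=\frac1{3-2zh_s},\qquad g^x_{st}=0.$$
Put $\alpha=1-1/K$ and $\beta=1-1/(3K)$. Then
$$\sum_L\Gamma_Lz^L=\frac{g_{xx}(1-h_s)^2}{1-z}=\frac{(1-z)(1+\alpha z)^2}{3(1-\alpha z^2)(1-\beta z^2)}=\frac{\alpha(1+z)}{2(1-\alpha z^2)}-\frac{(1-3/K)+(1+1/K)z}{6(1-\beta z^2)}.$$
With $j=\lfloor L/2\rfloor$, this gives $\Gamma_L=\alpha^j/2-\beta^j/6+O(1/K)$, uniformly in $L$. By (2), $g_{ss}+g_{tt}-2g_{st}=2g^x_{ss}$, so $R_L(s,t)=2(1-\alpha^{j+1})$.

Take $K=\lceil L/6\rceil$. As $L\to\infty$,
$$\frac{R_L(s,t)}{R_L(s,x)+R_L(x,t)}=\frac{R_L(s,t)}{R_L(s,t)+2\Gamma_L}\to\frac{2-2e^{-3}}{2-e^{-3}-e^{-1}/3}=1.0398\ldots$$
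For each large $L$, a sufficiently large finite clique gives the required graph.

Now consider the lazy walk on the same family. Let $B\sim\operatorname{Bin}(L+1,1/2)$. Since $((1+\theta)/2)^{L+1}=\mathbf E[\theta^B]$, the lazy truncated ER is $\mathbf E[R_{B-1}]$, where $R_{-1}=0$. Taking $K=\lceil L/12\rceil$ gives the same limit, by the law of large numbers and the boundedness of the expressions above.

**(c)** Let $N=L+1$ and $M=2L+1$. For $\theta\in(0,1)$, write $\theta^N=e^{-y}$. The AM–GM inequality and the monotonicity of $\sinh y/y$ give
$$e^{-y}\le\frac1M\sum_{j=1}^M\theta^j=e^{-y}\frac{\sinh(My/2N)}{M\sinh(y/2N)}\le e^{-y}\frac{\sinh y}{y}.$$
Thus $\bar\psi_{2L}(\theta)\le1-\theta^N$. The bound $1-\theta^N\le\frac{23}{20}\bar\psi_{2L}(\theta)$ follows once we show $20+3e^y-23\sinh y/y\ge0$.

The Taylor coefficients of this last expression are nonnegative from degree seven onward. After division by $y$, it is therefore at least
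$$\Big(3-\frac{7y}3+\frac{y^2}2\Big)+\Big(\frac{y^4}{40}-\frac{y^3}{15}\Big)+\Big(\frac{y^6}{1680}-\frac{y^5}{2520}\Big)\ge\frac5{18}-\frac2{15}-\frac1{2520}>0.$$
Both bounds also hold at $\theta=0$.

Let $Q$ and $\bar Q$ be the quadratic forms on $\mathbf 1^\perp$ that define $R_L$ and $\bar R_{2L}$. We have shown $\bar Q\le Q\le\frac{23}{20}\bar Q$. Put $\mathbf b=\mathbf e_s-\mathbf e_t$ and $\mathbf c=\mathbf e_s+\mathbf e_t-2\mathbf e_x$. By the parallelogram law, the triangle inequality for $\bar R_{2L}$ says that $\bar Q(\mathbf c)\ge\bar Q(\mathbf b)$. Hence $Q(\mathbf c)\ge\frac{20}{23}Q(\mathbf b)$, and
$$R_L(s,x)+R_L(x,t)=\tfrac12\big(Q(\mathbf b)+Q(\mathbf c)\big)\ge\tfrac{43}{46}R_L(s,t).\qquad∎$$

## C Proof of Theorem 4.4

Write $\delta(j)=w_0-w_j$, so that $\delta(j)=w_0$ for $j>L$.

**(a)** Normalize $w_0=1$. We first show that every partial sum of $w$ is at most the corresponding partial sum of the Cesàro taper. This is trivial for $L=0$, so assume $L\ge1$.

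Condition (5) at $\theta=0$ gives $\delta(a+b)\le\delta(a)+\delta(b)$. Put $S_J=\sum_{j=1}^J\delta(j)$. Summing over $a+b=J+1$ gives $J\delta(J+1)\le2S_J$. Consequently, $S_J/(J(J+1))$ is nonincreasing in $J$. The case $J=L$ also gives $S_L\ge L/2$. For $1\le J\le L$, it follows that
$$S_J\ge\frac{J(J+1)}{2(L+1)}=\sum_{j=1}^J\frac j{L+1}.$$
This proves the claim up to index $L$, after which both partial sums are constant.

Now $\psi_w(\theta)=(1-\theta)^2\sum_J\theta^J\sum_{j\le J}w_j$. Hence $\psi_w\le\bar\psi_L$ on $[0,1)$, and the inequality is strict on $(0,1)$ unless the tapers coincide. This proves $R_w\le\bar R_L$ on positive networks.

The two-node network with loop weights $1+\theta$ and edge weight $1-\theta$ has second eigenvalue $\theta$, so $R_w/R=\psi_w(\theta)$ on it. Using $\theta=0$ and $\theta=\lambda_0$ shows that the distortion is at least $1/\psi_w(\lambda_0)\ge1/\bar\psi_L(\lambda_0)$. The last inequality is strict for every other taper. The Cesàro taper attains the bound because $\bar\psi_L$ decreases on $[0,1]$.

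**(b)** Put $K=\lfloor\kappa_0/2\rfloor$, so $K\ge2$ and $K\ge\kappa_0/3$. In independent trials with success probability $1/K$, let $T_q$ be twice the number of trials needed for $q$ successes.

*Step 1: an inequality from simple graphs.* Fix integers $a,b\ge0$. Let $s$ be the root of a complete $M$-ary tree of depth $a$. For each leaf, take a complete bipartite graph with $K$ hubs and $M$ other nodes. Identify one hub with that leaf and another with a common node $x$. Do the same for $t$ with depth $b$. Finally, put $x$ in a clique of size $M^{a+b+2}$.

Let $M\to\infty$. In the limit, the walk from $s$ descends its tree in $a$ steps. It then alternates between hubs and non-hubs, reaching $x$ with probability $1/K$ every two steps. Thus $\tau_s\to a+T_1$ in law, and likewise $\tau_t\to b+T_1$. Also $g^x_{st}=0$, and $p^{(j)}(x,x)\to0$ for $j\ge1$. Equation (3) yields
$$\mathbf E\,\delta(a+b+T_2)\le\mathbf E\,\delta(a+T_1)+\mathbf E\,\delta(b+T_1).$$

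*Step 2: iteration.* Average this inequality over $a$ distributed as $ib+T_{i-1}$, and induct on $i$. We obtain
$$\mathbf E\,\delta(qb+T_q)\le q\,\mathbf E\,\delta(b+T_1).\tag{6}$$
For $q>L$, the left side is $w_0$. Hence $\mathbf E\,\delta(b+T_1)>0$ for every $b\ge0$. This expectation equals $w_0$ when $b\ge L$. Applying (6) with $b=0$ and conditioning on $T_q$ gives
$$(q+1)\,\mathbf E\,\delta(T_1)\ge\mathbf E\,\delta(T_{q+1})\ge w_0\Pr(T_q\ge L).$$
Take $q=\lfloor L/K\rfloor+1$. The event $T_q<L$ requires $q$ successes in $\lfloor L/2\rfloor$ trials. By Markov's inequality, it has probability at most $1/2$. Therefore
$$\mathbf E\,\delta(T_1)\ge\frac{w_0}{2L/K+4}.\tag{7}$$

*Step 3: two test graphs.* For $k\in\{1,K\}$, put $x$ in a large clique and join it to new nodes $s,t$, each carrying $k-1$ leaves. As the clique grows, $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ approaches a block-diagonal matrix in operator norm. The clique block has one eigenvalue equal to one and all others tending to zero. The two star blocks have norm $\sqrt{1-1/k}<1-1/(2k)$. Thus $\kappa\le2k\le\kappa_0$ for a large clique.

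In both graphs, $R(s,t)=2$. By (2),
$$\tfrac12R_w(s,t)=\langle w,g^x_{ss}\rangle=\frac1k\sum_{j\ge0}(1-1/k)^jw_{2j}.$$
This equals $w_0$ for $k=1$, and $w_0-(1-1/K)\,\mathbf E\,\delta(T_1)$ for $k=K$. Both values lie within $\epsilon$ of one, so $w_0\ge1/2$ and $\mathbf E\,\delta(T_1)\le4\epsilon$. By (7),
$$\frac LK\ge\frac1{16\epsilon}-2\ge\frac1{32\epsilon}.$$
The claim follows from $K\ge\kappa_0/3$. ∎

## D Proof of Theorem 4.5

Suppose the last nonzero weight is $w_L$, with $L\ge3$. Start with a clique on $N$ nodes and remove one edge $uv$. Then make the following additions:

- Join a new node $s$ to $u$ by $M$ internally disjoint paths of length $L-1$.
- Join a new node $t$ to $M$ clique nodes other than $u$ and $v$.
- Add one *special edge*: $tu$ if $w_L>0$, and $su$ if $w_L<0$.

We show that restoring $uv$ increases $R_w(s,t)$. Let $\mathbf y=(\mathbf D-z\mathbf A)^{-1}(\mathbf e_s-\mathbf e_t)$, and use primes for quantities after the insertion. The resolvent identity gives
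$$R'_w(s,t)-R_w(s,t)=-\big\langle w,\ y'_uy_u+y'_vy_v-z(y'_uy_v+y'_vy_u)\big\rangle .$$

Fix $M$ and let $N\to\infty$. Once a walk enters the clique, the probability that it visits $u$, $v$ or a non-clique node in its next $L$ steps tends to zero. Modulo $z^{L+1}$, we therefore have $Ny_v,Ny'_v\to0$ and $Ny_u,Ny'_u\to F$. Here $F$ is the generating function for first entering the clique at $u$ from $s$, minus the same function from $t$. Thus
$$N^2\big(R'_w(s,t)-R_w(s,t)\big)\to-\langle w,F^2\rangle.$$

Write $F=F_1+F_2$, according to whether the entrance uses one of the $M$ paths or the special edge. The lowest term of $F_1$ is $cz^{L-1}$, with $c\ge2^{-(L-1)}$. The lowest term of $F_2$ is $-\operatorname{sgn}(w_L)\,z/(M+1)$, and all its coefficients have absolute value at most $1/(M+1)$. Since $2L-2>L$, the series $F_1^2$ contributes nothing. Hence
$$\langle w,F^2\rangle=-\frac{2c\,|w_L|}{M+1}+O(M^{-2}).$$
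This is negative for large $M$. Choosing $N$ sufficiently large completes the proof. ∎

## E Proof of Theorem 4.6

We use one observation repeatedly. If $Z=\{v:\mathbf f(v)>c\}$ is nonempty and is not the whole node set, then connectivity gives
$$\sum_{v\in Z}(\mathbf L\mathbf f)(v)=\sum_{v\in Z,\ v'\notin Z}\mathbf A_{vv'}\big(\mathbf f(v)-\mathbf f(v')\big)>0.\tag{8}$$
The first lemma is standard. We include its proof for completeness.

**Lemma E.1 (Excess Push).** *The least feasible vector $\mathbf u_s$ exists. Its residue satisfies $0\le\mathbf r_s\le\rho\mathbf d$ and $\mathbf 1^\top\mathbf r_s=1$, with $\mathbf r_s=\rho\mathbf d$ on $U_s=\operatorname{supp}\mathbf u_s$. Hence $U_s$ has volume at most $1/\rho$. Algorithm 1 computes $\mathbf u_s$ with $O(1/\rho)$ queries, all at $s$, in $U_s$, or at neighbors of $U_s$.*

*Proof.* A solution of $\mathbf L\mathbf u=\mathbf e_s-\mathbf d/(2m)$ becomes feasible after adding a large constant. Feasibility of $\mathbf u\ge0$ reads
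$$d(v)\mathbf u(v)\ge\mathbf e_s(v)-\rho d(v)+(\mathbf A\mathbf u)(v)\quad\text{for all }v.$$
The right side is monotone in $\mathbf u$, so the pointwise infimum of all feasible vectors is feasible. Equality holds on $U_s$, since otherwise one entry could be lowered. Outside $U_s$, we have $\mathbf r_s=\mathbf e_s+\mathbf A\mathbf u_s\ge0$. The total residue is one because $\mathbf 1^\top\mathbf L=0$.

Algorithm 1 maintains $0\le\mathbf u\le\mathbf u_s$ and $U\subseteq U_s$. Indeed, under these conditions a node outside $U_s$ has residue at most $\mathbf r_s(v)\le\rho d(v)$, so it is not added. Since $U$ has volume at most $m$, the matrix $\mathbf L_{UU}$ is invertible with a nonnegative inverse. Each solve therefore increases $\mathbf u$. After the solve, $\mathbf u_s-\mathbf u$ is harmonic on $U$ and nonnegative outside $U$, hence nonnegative everywhere.

At termination $\mathbf u$ is feasible, so it equals $\mathbf u_s$. The volume bound gives the query bound. ∎

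Put $\mathbf b=\mathbf e_s-\mathbf e_t$, $\mathbf f=\mathbf u_s-\mathbf u_t$ and $\mathbf r=\mathbf r_s-\mathbf r_t$. Then $\mathbf b=\mathbf L\mathbf f+\mathbf r$ and $\mathbf 1^\top\mathbf r=0$. If $\mathbf f(v)>0$, then $v\in U_s$, so $\mathbf r(v)\ge0$. Symmetrically, $\mathbf f(v)<0$ implies $\mathbf r(v)\le0$.

**Lemma E.2 (Maximum Principle).** $R^\rho(s,t)=\max_v\mathbf f(v)-\min_v\mathbf f(v)$.

*Proof.* Suppose $Z=\{v:\mathbf f(v)>\mathbf f(s)\}$ is nonempty. Since $s\notin Z$, equation (8) shows that $\mathbf r$ has negative sum on $Z$. It therefore has positive sum outside $Z$.

If $\mathbf f(s)\ge0$, then $\mathbf f>0$ on $Z$, so $\mathbf r\ge0$ there, a contradiction. If $\mathbf f(s)<0$, then $\mathbf f<0$ outside $Z$, so $\mathbf r\le0$ there, again a contradiction. Thus $\mathbf f$ is maximized at $s$. By symmetry, it is minimized at $t$. ∎

**(a)** The map $\mathbf f\mapsto\max\mathbf f-\min\mathbf f$ is a seminorm, so $R^\rho$ is a pseudometric. If it vanishes on distinct $s,t$, then $\mathbf f$ is constant and $\mathbf r=\mathbf b$. This forces $\rho d(s)\ge1$ and $\rho d(t)\ge1$.

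The function $E^\rho$ is symmetric, nonnegative and zero on the diagonal. Testing a small positive multiple of $\mathbf e_s$ or $-\mathbf e_t$ in (4) gives the stated positivity. Inserting an edge can only increase the two subtracted terms, which proves Rayleigh monotonicity.

For the triangle inequality, let $\mathbf y$ maximize (4) and put $c=\mathbf y(x)$. Define
$$\mathbf y_1=\max\{\mathbf y,c\}-\max\{0,c\},\qquad\mathbf y_2=\min\{\mathbf y,c\}-\min\{0,c\}.$$
These vectors sum to $\mathbf y$. Each is obtained by applying to $\mathbf y$ a nondecreasing function that vanishes at zero. Hence
$$|\mathbf y_1|+|\mathbf y_2|=|\mathbf y|,\qquad\mathbf y_1^\top\mathbf L\mathbf y_1+\mathbf y_2^\top\mathbf L\mathbf y_2\le\mathbf y^\top\mathbf L\mathbf y.$$
Also $\mathbf y_1(s)-\mathbf y_1(x)\ge\mathbf y(s)-c$ and $\mathbf y_2(x)-\mathbf y_2(t)\ge c-\mathbf y(t)$. Using $\mathbf y_1$ and $\mathbf y_2$ as test vectors gives $E^\rho(s,x)+E^\rho(x,t)\ge E^\rho(s,t)$.

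**(b)** Lemma E.1 proves the claim for $R^\rho$. For $E^\rho$, let $\mathbf y$ maximize (4), and suppose $Z=\{v:\mathbf y(v)>\mathbf u_s(v)\}$ is nonempty. On $Z$ we have $\mathbf y>0$, so optimality gives $\mathbf L\mathbf y=\mathbf b-\rho\mathbf d$ there. Consequently,
$$\mathbf L(\mathbf y-\mathbf u_s)=-\mathbf e_t-\rho\mathbf d+\mathbf r_s\le-\mathbf e_t\quad\text{on }Z.$$
This contradicts (8) if $Z$ is a proper subset, and contradicts $\mathbf 1^\top\mathbf L=0$ otherwise.

Thus $\mathbf y\le\mathbf u_s$, and symmetrically $\mathbf y\ge-\mathbf u_t$. We may therefore restrict (4) to vectors supported on $U_s\cup U_t$. This is a finite convex quadratic program whose data have already been read.

**(c)** We first bound the error of $R^\rho$. Since $\mathbf f^\top\mathbf r\ge0$,
$$R-R^\rho=\mathbf b^\top\mathbf L^+\mathbf r=\mathbf f^\top\mathbf r+\mathbf r^\top\mathbf L^+\mathbf r\ge0.$$
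Expand $\mathbf b^\top\mathbf L^+\mathbf r=\sum_\ell\mathbf b^\top\mathbf D^{-1}\mathbf P^\ell\mathbf r$. Each term is at most $2\rho$, because $|\mathbf P^\ell\mathbf r|\le\rho\mathbf d$. It is also at most $2\sqrt\rho\,\lambda^\ell$, because $\mathbf b^\top\mathbf D^{-1}\mathbf b\le2$ and $\mathbf r^\top\mathbf D^{-1}\mathbf r\le2\rho$. Splitting the sum at $\lceil\frac\kappa2\ln(1/\rho)\rceil$ gives $R-R^\rho\le\eta$.

Next we bound the radius. Write $U=U_s$ and assume it is nonempty. Its volume is at most half the total. By Cauchy–Schwarz, every $\mathbf y$ supported on $U$ satisfies
$$\mathbf y^\top\mathbf L\mathbf y\ge\frac1\kappa\Big(\mathbf y^\top\mathbf D\mathbf y-\frac{(\mathbf d^\top\mathbf y)^2}{2m}\Big)\ge\frac{\mathbf y^\top\mathbf D\mathbf y}{2\kappa}.$$
By Perron–Frobenius, $(\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2})_{UU}$ thus has norm at most $\mu=1-1/(2\kappa)$.

On $U$ we have $\mathbf L_{UU}\mathbf u_s\le\mathbf e_s$. Hence $s\in U$ and $\mathbf u_s\le\sum_\ell\mathbf D^{-1}\mathbf P_{UU}^\ell\mathbf e_s$. It follows that
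$$\mathbf u_s(v)\le2\kappa\,\mu^{\operatorname{dist}(s,v)},\qquad\mathbf d^\top\mathbf u_s\le\sum_\ell\min\{1,\mu^\ell/\sqrt\rho\}\le\kappa\big(3+\ln(1/\rho)\big).\tag{9}$$
Every $v\in U\setminus\{s\}$ has residue $\rho d(v)$, so it has a neighbor at which $\mathbf u_s\ge\rho$. By (9), $U$ lies within distance $1+2\kappa\ln(2\kappa/\rho)$ of $s$. The queries extend at most one step further, and the same argument applies to $t$.

Finally, dropping the penalty in (4) gives $E^\rho\le R$. Testing $\mathbf y=\mathbf f$ and applying (9) gives
$$E^\rho\ge R^\rho+\mathbf f^\top\mathbf r-2\rho\,\mathbf d^\top(\mathbf u_s+\mathbf u_t)\ge R-5\eta.\qquad∎$$
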